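\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\osc}{osc}

\title{Local asymptotic normality and efficient estimation\\ in the discretely observed rough Bessel model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider a Bessel process driven by fractional Brownian motion with $H<1/2$ and observed at $n$ equidistant times, with a bounded step $\Delta$ and a horizon $T=n\Delta$ bounded away from zero. We give explicit asymptotically normal estimators of the Hurst index, of the volatility and, when $T\to\infty$, of the drift, the last with the optimal rate $T^{1/2-H}$. We then prove local asymptotic normality, without excluding paths that touch zero, and deduce that the estimators are efficient. For the Hurst index and the volatility, this holds for every such design, including a fixed horizon. For the drift, it needs only $T\to\infty$ if $H<(3-\sqrt5)/2$; for larger $H$, we also assume a polynomial lower bound on $\Delta$ in terms of $T$.
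\end{abstract}

\section{Introduction}

The Bessel process of dimension $k>1$ is the nonnegative solution of the stochastic differential equation
\[
 dX(t)=\frac{k-1}{2X(t)}dt+dW(t),\qquad X(0)=x_0>0,
\]
where $W$ is a Brownian motion; see \cite[Chapter XI]{RY}. Its square underlies the Cox--Ingersoll--Ross and Heston models. Since observed volatility appears to be much less regular than a Brownian path \cite{GJR}, it is natural to drive the equation by a fractional Brownian motion $B^H$ instead. For $H>1/2$, the solution stays positive \cite{HNS}. For $H<1/2$, a monotone approximation \cite{MYT19,MR} produces the \emph{rough Bessel process}, which satisfies
\begin{equation}\label{eq:model}
 X(t)=x_0+a\int_0^t\frac{ds}{X(s)}+\sigma B^H(t)+aR(t).
\end{equation}
Here $a,\sigma>0$, and $R$ is a non-decreasing reflection term that can grow only at the zeros of $X$.

Statistical inference for \eqref{eq:model} was initiated by Mishura and Yurchenko-Tytarenko \cite{MYT}. They proved that $X$ is continuous, that quadratic variations on a fixed interval estimate $H$ (and $\sigma$, if $H$ is known) consistently, and that
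\begin{equation}\label{eq:old}
 \check a(T):=X(T)\Big/\int_0^T\frac{dt}{X(t)}\to a\quad\text{a.s.},\qquad T\to\infty .
\end{equation}
We know of no limit laws or lower bounds for this model. The recent paper \cite{MRY} treats a mean-reverting version with noise of regularity above $1/2$, and gives quasi-likelihood estimators and a consistent estimator of the ratio of the drift coefficients. Local asymptotic normality (LAN), which identifies the best possible accuracy, is known for $(H,\sigma)$ in the Gaussian model $X=\sigma B^H$ \cite{CGLL,BF}, and for the drift of certain continuously observed ergodic equations with regular coefficients \cite{LNT,Chiba}. These results rest on an explicit likelihood. A discrete sample of \eqref{eq:model} has none, and Girsanov's theorem cannot compare different values of $(H,\sigma)$, because they give mutually singular laws on path space.

In this paper, all three parameters are unknown, and we observe $X(t_k)$, $t_k=k\Delta$, $0\le k\le n$. The step $\Delta=\Delta_n$ and the horizon $T=T_n=n\Delta_n$ always satisfy
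\begin{equation}\label{eq:S}
 \sup_n\Delta_n<\infty,\qquad \inf_nT_n>0 .
\end{equation}
Our results are the following.
\begin{itemize}
\item We estimate $(H,\log(\sigma\Delta^H))$ at the rate $\sqrt n$, with the normal limit that would be optimal if the noise itself were observed (Theorem \ref{th:Hs}).

\item If $T\to\infty$, we estimate $a$ with
\[
 T^{1/2-H}(\widehat a-a)\Rightarrow\mathcal N\Big(0,\frac{a\sigma^2}{2c_H}\Big),
\]
where
\begin{equation}\label{eq:cH}
 c_H:=\frac{\Gamma(1-H)^2\,\Gamma(1-2H)}{8H\,\Gamma(\frac32-2H)^2\,\Gamma(\frac32-H)\,\Gamma(H+\frac12)}>1 .
\end{equation}
The asymptotic variance of \eqref{eq:old} is $c_H$ times larger, although that estimator uses the whole path (Theorem \ref{th:a}). The rate cannot be improved even with the whole path (Proposition \ref{prop:rate}).

\item Our main result is the LAN property (Theorem \ref{th:main}), which shows that these estimators are asymptotically minimax, constants included. For $(H,\sigma)$, it holds under \eqref{eq:S} alone. For $(H,\sigma,a)$ jointly, it holds if in addition
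\begin{equation}\label{eq:M}
 T^{1/2-H}\Delta^{\rho}\to\infty\quad\text{for some }\rho\ge0\text{ with }\rho>\frac{H}{1-H}-(1-H).
\end{equation}
This condition is just $T\to\infty$ if $H<(3-\sqrt5)/2\approx0.38$. It holds for every $H<1/2$ if the step is fixed.
\end{itemize}

As in Gobet's work on diffusions \cite{Gobet}, we reach the likelihood through Malliavin integration by parts. The difficulty is that, near zero, the observations depend in a singular way on the noise between the sampling times. We split the derivative of the law of the sample into the Gaussian score of the noise on the grid and a remainder. We then bound the remainder in total variation, using adapted shifts of Bismut--Elworthy--Li type \cite{EL}. The bound is small because the drift is monotone and because, by Molchan's theorem on the maximum of $B^H$ \cite{Molchan}, the process is rarely close to zero.

Section \ref{sec:theory} establishes the properties of $X$ that we need. The estimators of $(H,\sigma)$ and of $a$ are studied in Sections \ref{sec:H} and \ref{sec:a}. Section \ref{sec:LAN} proves LAN and efficiency. Appendix \ref{app} deals with a smooth approximation of $X$.

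\section{Rough Bessel processes}\label{sec:theory}

Fix $x_0>0$ and let $\theta=(H,\sigma,a)\in(0,\frac12)\times(0,\infty)^2$.

\begin{notation}
We put
\[
 G=\sigma B^H,\quad G^*(t)=\max_{s\le t}|G(s)|,\quad \bar x(t)=\sqrt{x_0^2+2at},\quad p=\frac1{1-H}.
\]
Thus $\bar x'=a/\bar x$. We write $\|\cdot\|_m$ for the norm of $L^m(\Omega)$ and $|\cdot|_m$ for the norm of $\ell^m$ or $L^m[0,T]$. Matrices carry the operator norm. Constants $C$ do not depend on $n$, on time variables or on regularization parameters. They are locally uniform in $\theta$ and in any exponents that are constrained by strict inequalities.
\end{notation}

\begin{remark}\label{rem:fbm}
We use the following standard facts; see \cite[Chapter 5]{Nualart} and \cite{NO}.
\begin{itemize}
\item[1)] For every $m\ge1$, $\|\osc_{[s,t]}G\|_m\le C(t-s)^H$. For $\lambda<H$, the $\lambda$-H\"older constant of $G$ on a compact interval has all moments.
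\item[2)] Let $\mathcal H$ be the Cameron--Martin space of $G$ on $[0,T]$. If $v(t)=\int_0^t\dot v(s)ds$, then
\begin{equation}\label{eq:CM}
 \|v\|_{\mathcal H}\le C|\dot v|_p .
\end{equation}
Indeed, extend $\dot v$ by zero. On the whole line, the squared norm is a multiple of $\iint\dot v(s)\dot v(t)|t-s|^{-2H}ds\,dt$, and the Hardy--Littlewood--Sobolev inequality applies. Restriction to $[0,T]$ does not increase the norm. A dual form of \eqref{eq:CM} appears in \cite{MMV}.
\item[3)] $G$ is a Volterra transform of a Brownian motion $W$ with the same filtration $(\mathcal F_t)$. If $v$ is adapted and $\E\|v\|_{\mathcal H}^2<\infty$, its divergence $\delta(v)$ is an It\^o integral with respect to $W$ with quadratic variation $\|v\|^2_{\mathcal H}$. For $\Phi\in\mathbb D^{1,2}$, integration by parts and Davis' inequality give
\begin{equation}\label{eq:ibp}
 \E[D\Phi(v)]=\E[\Phi\,\delta(v)],\qquad \E|\delta(v)|\le C\,\E|\dot v|_p ,
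\end{equation}
where $D\Phi(v)$ is the derivative of $\Phi$ in the direction $v$.
\end{itemize}
\end{remark}

\begin{definition}[\cite{MYT19,MYT}]
The \emph{rough Bessel process} $X$ is the pointwise increasing limit, as $\varepsilon\downarrow0$, of the solutions of
\[
 X_\varepsilon(t)=x_0+\int_0^t\frac{a\,ds}{X_\varepsilon(s)^++\varepsilon}+G(t).
\]
\end{definition}

By \cite[Section 2]{MYT} and \cite[Theorem 3.1]{MR}, $X$ is a.s.\ continuous and nonnegative, and
\begin{equation}\label{eq:L}
 X=x_0+aL+G,\qquad dL\ge\frac{dt}{X},\qquad dL=\frac{dt}{X}\ \text{ on }\{X>0\},
\end{equation}
where $L$ is continuous and non-decreasing. We begin with three pathwise consequences of \eqref{eq:L}.

\begin{lemma}
Almost surely, for all $0\le s<t$,
\begin{align}
 |X(t)-\bar x(t)|&\le2G^*(t),\label{eq:p1}\\
 a(L(t)-L(s))&\le(1+a)\sqrt{t-s}+\osc_{[s,t]}G,\label{eq:p2}\\
 X(t)&\ge\max_{r\le t}(G(t)-G(r)).\label{eq:p3}
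\end{align}
\end{lemma}

\begin{proof}
We have $a\,dL\le d\bar x$ where $X>\bar x$, and $a\,dL\ge d\bar x$ where $X<\bar x$. Hence $|X(t)-\bar x(t)|\le|G(t)-G(r)|$, where $r$ is the last time in $[0,t]$ at which $X=\bar x$. This is \eqref{eq:p1}.

Now let $r$ be the last time in $[s,t]$ at which $X\le\sqrt{t-s}$, or $r=s$ if there is none. Then $a(L(r)-L(s))\le\sqrt{t-s}+\osc_{[s,t]}G$ and $L(t)-L(r)\le\sqrt{t-s}$, which gives \eqref{eq:p2}. Finally, $X(t)\ge X(t)-X(r)\ge G(t)-G(r)$ for every $r\le t$.
\end{proof}

By \eqref{eq:p1}, $X(t)<\bar x(t)/2$ implies $4G^*(t)>\bar x(t)$. Since $H<1/2$, Markov's inequality shows that, for every $m$,
\begin{equation}\label{eq:rare}
 \Pb\big(4G^*(t+1)>\bar x(t)\big)\le C(1+t)^{-m}.
\end{equation}

\begin{lemma}\label{lem:neg}
If $0<\gamma<(1-H)/H$, then for all $t\ge0$
\[
 \E X(t)^{-\gamma}\le C(1+t)^{-\gamma/2},\qquad \E\big[X(t)^{-\gamma}\one_{\{X(t)<\bar x(t)/2\}}\big]\le C(1+t)^{-2}.
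\]
\end{lemma}

\begin{proof}
Let $M_H=\max_{[0,1]}B^H$. Molchan's theorem \cite{Molchan} states that $\Pb(M_H\le x)=x^{(1-H)/H+o(1)}$ as $x\downarrow0$, so $\E M_H^{-\gamma}<\infty$. This bound is locally uniform in $H$ by a comparison known from the study of Pickands' constants \cite{Shao}. Namely, $B^H(t^{1/2H})$ has variance $t$, and the variances $|t^{1/2H}-s^{1/2H}|^{2H}$ of its increments are non-increasing in $H$. By Slepian's lemma, $\Pb(M_H\le x)$ is therefore non-decreasing in $H$.

By \eqref{eq:p1} and \eqref{eq:p3},
\[
 \frac{\bar x(t)}{X(t)}\le1+\frac{2G^*(t)}{\max_{r\le t}(G(t)-G(r))},
\]
and the last denominator has the law of $\sigma t^HM_H$. H\"older's inequality, with a slightly larger $\gamma$, gives the first claim. The second follows from the first, \eqref{eq:rare} and H\"older's inequality again.
\end{proof}

The last lemma of this section linearizes the equation around $\bar x$. Put
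\[
 U=X-\bar x,\qquad \mathcal B=\{t\ge0:X(t)<\bar x(t)/2\},\qquad \mathcal Kf(t)=f(t)+\int_0^t\frac{f(r)}{2r}dr .
\]

\begin{lemma}\label{lem:lin}\hfill
\begin{itemize}
\item[1)] For every $m\ge1$, the total variation of $aL-\bar x$ on $[0,t]$ has $L^m(\Omega)$-norm at most $Ct^H$.
\item[2)] $\E\int_{\mathcal B}dL\le C$.
\item[3)] If $(2H-\frac12)^+<\alpha<H$, then $\E|\mathcal KU(t)-G(t)|\le Ct^\alpha$ for all $t>0$.
\end{itemize}
\end{lemma}

\begin{proof}
1) The increment of $aL-\bar x$ over $[0,t]$ is $U(t)-G(t)\le3G^*(t)$. Its negative variation is at most $a\int_0^t(1/\bar x-1/X)^+dr\le\int_0^tG^*(r)r^{-1}dr$. Both bounds have norm at most $Ct^H$.

2) The expectation is at most $\sum_{j\ge0}\|L(j+1)-L(j)\|_2\,\Pb(4G^*(j+1)>\bar x(j))^{1/2}$. Apply \eqref{eq:p2} and \eqref{eq:rare}.

3) Since $\E|U(r)|\le Cr^H$, the claim is clear for $t\le1$. For $t>1$, write
\[
 U(t)+\int_0^t\frac{aU}{\bar x^2}dr-G(t)=a\int_0^t\Big(dL-\frac{dr}{\bar x}+\frac{U\,dr}{\bar x^2}\Big).
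\]
On $\mathcal B$, we have $|U|\le\bar x$ and $2/\bar x\le1/X$, so the measure in parentheses is dominated by $2\,dL$. Off $\mathcal B$, it has density $U^2/(X\bar x^2)\le8(G^*)^2/\bar x^3$, whose mean is at most $C(1+r)^{2H-3/2}$. So the right-hand side has $L^1$-norm at most $Ct^\alpha$. Replacing $a/\bar x^2$ by $1/(2r)$ on the left costs at most $C\int_0^\infty r^{H-1}(1+r)^{-1}dr$ in $L^1$.
\end{proof}

\section{Estimation of Hurst index and volatility coefficient}\label{sec:H}

We use the coordinates $\vartheta=(H,\tau)$, where $\tau=\log(\sigma\Delta^H)$. They play the role of the non-diagonal rate matrix of \cite{BF}.

\subsection{The Gaussian likelihood}

The vector $y=(G(t_k)-G(t_{k-1}))_{k=1}^n$ has covariance $e^{2\tau}\Sigma_H$, where $(\Sigma_H)_{jk}=\frac1{2\pi}\int_{-\pi}^\pi e^{i(j-k)\lambda}f_H(\lambda)d\lambda$ and
\[
 f_H(\lambda)=2\Gamma(2H+1)\sin(\pi H)(1-\cos\lambda)\sum_{j\in\mathbb Z}|\lambda+2\pi j|^{-1-2H}.
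\]
Up to a constant, its log-likelihood is
\[
 \ell_n(\vartheta;y)=-n\tau-\tfrac12\log\det\Sigma_H-\tfrac12e^{-2\tau}y^\top\Sigma_H^{-1}y .
\]
The law of the score does not depend on $\tau$, and by \cite{CGLL} (see also \cite[Section 2]{BF}),
\begin{equation}\label{eq:clt}
 n^{-1/2}\nabla\ell_n(\vartheta;y)\Rightarrow\mathcal N(0,I(H)),
\end{equation}
with the positive definite matrix
\[
 I(H)=\frac1{4\pi}\int_{-\pi}^\pi\binom{\partial_H\log f_H}{2}\binom{\partial_H\log f_H}{2}^{\!\top}d\lambda .
\]
The score lies in the second Wiener chaos, so its covariance $I_n(H)$ satisfies $I_n(H)/n\to I(H)$.

\begin{lemma}\label{lem:toep}
Let $n\ge2$, $z\in\R^n$, $\hat z(\lambda)=\sum_kz_ke^{ik\lambda}$ and $1\le j\le3$. Then
\begin{gather}
 \int_{-\pi}^\pi|\hat z(\lambda)|^2|\lambda|^{1-2H}(1+|\log|\lambda||)^jd\lambda\le C(\log n)^j\,z^\top\Sigma_Hz,\label{eq:t1}\\
 \|\Sigma_H^{-1/2}(\partial_H^j\Sigma_H)\Sigma_H^{-1/2}\|\le C(\log n)^j,\qquad z^\top\Sigma_H^{-1}z\le C|z|_p^2.\label{eq:t2}
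\end{gather}
\end{lemma}

\begin{proof}
Since $f_H\asymp|\lambda|^{1-2H}$, only the range $|\lambda|\le1/n$ matters in \eqref{eq:t1}. As $|\hat z|^2\le n|z|_2^2$, this range contributes at most $Cn^{2H-1}(\log n)^j|z|_2^2$. For the same reason, $\int_{1/n<|\lambda|\le\pi}|\hat z|^2\ge(2\pi-2)|z|_2^2$, and so $z^\top\Sigma_Hz\ge C^{-1}n^{2H-1}|z|_2^2$. This proves \eqref{eq:t1}.

The first bound in \eqref{eq:t2} follows because $|\partial_H^jf_H|\le C(1+|\log|\lambda||)^jf_H$. Finally, $z^\top\Sigma_H^{-1}z$ is the least squared Cameron--Martin norm, for $B^H$ on $[0,n]$, of a function with increments $z$. Apply \eqref{eq:CM} to the piecewise linear one.
\end{proof}

We do not observe $y$. In its place we use the detrended increments
\[
 \widehat y_k=X(t_k)-X(t_{k-1})-(X(T)-x_0)\frac{\sqrt k-\sqrt{k-1}}{\sqrt n},\qquad1\le k\le n .
\]

\begin{lemma}\label{lem:res}
Let $d=e^{-\tau}(\widehat y-y)$. For all $m\ge1$ and $\eta>0$,
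\[
 \big\||d|_1\big\|_m\le Cn^H,\qquad\big\||d|_\infty\big\|_m\le Cn^\eta .
\]
\end{lemma}

\begin{proof}
The vector $\sigma\Delta^Hd$ consists of the increments of
\[
 (aL(t)-\bar x(t))+(\bar x(t)-\sqrt{2at})+(\sqrt{2aT}+x_0-X(T))\sqrt{t/T}.
\]
The variation of the first term on $[0,T]$ is bounded in Lemma \ref{lem:lin}. The other two have variations at most $x_0$ and $x_0+2G^*(T)$. Since $T$ is bounded below and $T^H/\Delta^H=n^H$, the first claim follows. By \eqref{eq:p2} and the bound $\|X(T)-x_0\|_m\le C\sqrt T$, we have $\|d_k\|_m\le C\Delta^{-H}(\Delta^H+\Delta^{1/2})\le C$ for all $k$ and $m$. This gives the second claim.
\end{proof}

The next statement allows the true parameter to move with $n$, as Section \ref{sec:LAN} will require.

\begin{proposition}\label{prop:score}
Let the true parameter be $\theta_n=(H_n,\sigma_n,a_n)$, where $\theta_n\to\theta$ and $H_n-H=O(n^{-1/2})$, and let $\vartheta_n=(H_n,\tau_n)$ correspond to it. Then
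\begin{gather*}
 n^{-1/2}\,\E|\nabla\ell_n(\vartheta_n;\widehat y)-\nabla\ell_n(\vartheta_n;y)|\to0,\\
 \E\sup_{|\vartheta'-\vartheta_n|\le n^{-1/4}}\|n^{-1}\nabla^2\ell_n(\vartheta';\widehat y)+I(H)\|\to0 .
\end{gather*}
\end{proposition}

\begin{proof}
Write $\Sigma=\Sigma_{H_n}$, $z=e^{-\tau_n}\Sigma^{-1/2}y$ and $\tilde d=\Sigma^{-1/2}d$. The vector $z$ is standard normal. By \eqref{eq:t2} and Gronwall's inequality, the covariance matrices at $\vartheta'$ and $\vartheta_n$ are comparable as quadratic forms when $|\vartheta'-\vartheta_n|\le n^{-1/4}$. By \eqref{eq:t2} again, each partial derivative of $\ell_n(\cdot\,;\widehat y)$ of order $j\in\{1,2,3\}$ at such a point has the form
\begin{equation}\label{eq:form}
 c+(z+\tilde d)^\top N(z+\tilde d),\qquad|c|\le Cn(\log n)^j,\quad\|N\|\le C(\log n)^j,
\end{equation}
with deterministic $c$ and symmetric $N$. For $\ell_n(\cdot\,;y)$, omit $\tilde d$.

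By \eqref{eq:t2} and Lemma \ref{lem:res}, for any $\eta>0$,
\[
 \E|\tilde d|_2^2\le C\,\E\big[|d|_1^{2(1-H_n)}|d|_\infty^{2H_n}\big]\le Cn^{2H(1-H)+\eta}.
\]
The $k$th coordinate of $\Sigma^{-1/2}Nz$ is centered normal with variance at most $\|N\|^2(\Sigma^{-1})_{kk}\le C\|N\|^2$. Hence
\[
 \E|z^\top N\tilde d|\le\E\big[|d|_1|\Sigma^{-1/2}Nz|_\infty\big]\le Cn^{H+\eta}.
\]
Both $H$ and $2H(1-H)$ are less than $1/2$. So passing from $y$ to $\widehat y$ changes the first and second derivatives at $\vartheta_n$ by $o(\sqrt n)$ in $L^1$. This proves the first claim.

Next, $\nabla^2\ell_n(\vartheta_n;y)$ has mean $-I_n(H_n)$, and its entries have variance $O(n(\log n)^4)$. By \eqref{eq:t2}, $\|\partial_HI_n\|\le Cn(\log n)^3$, so $I_n(H_n)/n\to I(H)$. Finally, by \eqref{eq:form}, the third derivatives are bounded throughout the ball by $C(\log n)^3(n+|z|_2^2+|\tilde d|_2^2)$. The second claim follows.
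\end{proof}

\subsection{Estimation of $H$ and $\sigma$}

As a first approximation, we apply the estimators of \cite[Section 3]{MYT} to $\widehat y$. With $V_1=\sum_k\widehat y_k^2$ and $V_2=\sum_k(\widehat y_{k+1}-\widehat y_k)^2$, put
\[
 \widetilde\vartheta=(\widetilde H,\widetilde\tau)=\Big(\frac{\log(4-V_2/V_1)}{2\log2},\ \frac12\log\frac{V_1}n\Big).
\]
We then make Le Cam's one-step correction, which was used for fractional Gaussian noise in \cite{BSV}:
\[
 \widehat\vartheta=(\widehat H,\widehat\tau)=\widetilde\vartheta+\frac1nI(\widetilde H)^{-1}\nabla\ell_n(\widetilde\vartheta;\widehat y),\qquad\widehat\sigma=e^{\widehat\tau}\Delta^{-\widehat H}.
\]
If a formula is undefined, or if $\widetilde H$ or $\widehat H$ falls outside $(0,\frac12)$, we set $\widehat\vartheta=(\frac14,0)$.

\begin{theorem}\label{th:Hs}
Under \eqref{eq:S},
\[
 \sqrt n(\widehat\vartheta-\vartheta)=I(H)^{-1}n^{-1/2}\nabla\ell_n(\vartheta;\widehat y)+o_{\Pb}(1)\Rightarrow\mathcal N(0,I(H)^{-1}).
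\]
If also $\Delta\to0$, then $\sqrt n\,|\log\Delta|^{-1}(\widehat\sigma-\sigma)\Rightarrow\mathcal N(0,\sigma^2(I(H)^{-1})_{11})$.
\end{theorem}

\begin{proof}
The covariances of fractional Gaussian noise are square summable. So, with $y$ in place of $\widehat y$, we would have $e^{-2\tau}(V_1,V_2)=n(1,4-2^{2H})+O_{\Pb}(\sqrt n)$. Using $\widehat y$ changes this vector by at most $C|d|_1(e^{-\tau}|y|_\infty+|d|_\infty)=o_{\Pb}(\sqrt n)$. Hence $\widetilde\vartheta-\vartheta=O_{\Pb}(n^{-1/2})$, and Proposition \ref{prop:score} gives
\[
 \nabla\ell_n(\widetilde\vartheta;\widehat y)=\nabla\ell_n(\vartheta;\widehat y)-nI(H)(\widetilde\vartheta-\vartheta)+o_{\Pb}(\sqrt n).
\]
As $I$ is continuous, the expansion follows. The limit law comes from Proposition \ref{prop:score} and \eqref{eq:clt}. For the last claim, use $\log(\widehat\sigma/\sigma)=\widehat\tau-\tau-(\widehat H-H)\log\Delta$.
\end{proof}

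\section{Drift parameter estimation}\label{sec:a}

Lemma \ref{lem:lin} suggests that $\mathcal K(X-x_0)(t)\approx2\sqrt{2at}+G(t)$. This is a Gaussian regression on $\sqrt t$, and we shall use its maximum likelihood weight; see \cite{MRS} for such regression models. For $0<s<1$, let
\[
 w_H(s)=\frac{2(1-2H)}{\mathrm B(1-H,\frac12-H)}\,s^{\frac12-2H}\int_s^1x^{H-1}(1-x)^{-\frac12-H}dx,\qquad\kappa_H=-w_H',
\]
where $\mathrm B$ is the beta function. Integration by parts and Fubini's theorem give
\begin{equation}\label{eq:norm}
 \int_0^1\kappa_H(s)\sqrt s\,ds=\int_0^1\frac{w_H(s)}{2\sqrt s}ds=1 .
\end{equation}

\begin{lemma}\label{lem:weight}
For $B^H$ on $[0,1]$, the divergence of $s\mapsto\sqrt s$ is
\[
 \delta_0=c_H\int_0^1\kappa_H(s)B^H(s)ds,
\]
with $c_H$ given by \eqref{eq:cH}. Moreover, $\E\delta_0^2=c_H>1$.
\end{lemma}

\begin{proof}
By \eqref{eq:CM}, $\sqrt s$ is a Cameron--Martin function. Its divergence is the element of the first chaos with $\E[\delta_0B^H(s)]=\sqrt s$ for $s\le1$. Let
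\[
 k(t,s)=k_Hs^{\frac12-H}(t-s)^{\frac12-H},\qquad k_H^{-1}=2H\,\Gamma(\tfrac32-H)\Gamma(H+\tfrac12).
\]
By \cite{NVV}, $M(t)=\int_0^tk(t,s)dB^H(s)=-\int_0^t\partial_sk(t,s)B^H(s)ds$ is a Gaussian martingale that generates the same filtration as $B^H$, and $\langle M\rangle(t)=k_H\mathrm B(\frac32-H,\frac32-H)t^{2-2H}$. Thus $\delta_0=\int_0^1q\,dM$, where the function $q$ is determined by
\[
 \int_0^tq\,d\langle M\rangle=\E[\delta_0M(t)]=\int_0^t\frac{k(t,s)}{2\sqrt s}ds=\frac{k_H}2\mathrm B(1-H,\tfrac32-H)\,t^{\frac32-2H}.
\]
Differentiating, we find
\[
 q(t)=q_Ht^{-1/2},\qquad q_H=\frac{\Gamma(1-H)\Gamma(2-2H)}{2\Gamma(\frac32-2H)\Gamma(\frac32-H)}.
\]
Hence $\delta_0=q_H\big(M(1)+\frac12\int_0^1t^{-3/2}M(t)dt\big)$. By Fubini's theorem, this equals $-\int_0^1w'(s)B^H(s)ds$ with $w(s)=q_H\int_s^1t^{-1/2}\partial_tk(t,s)dt$. The substitution $t=s/x$ gives
\[
 w=\tfrac14q_Hk_H\mathrm B(1-H,\tfrac12-H)\,w_H=c_Hw_H .
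\]
By \eqref{eq:norm}, $\E\delta_0^2=c_H$. Finally, $1=\E[\delta_0B^H(1)]\le\sqrt{c_H}$. Equality would force $\delta_0=B^H(1)$, which is impossible because $\E[B^H(1)B^H(\frac12)]=\frac12\ne\sqrt{1/2}$.
\end{proof}

By self-similarity,
\[
 \zeta:=T^{-H}\int_0^1\kappa_H(s)B^H(sT)ds\sim\mathcal N(0,1/c_H),
\]
and for $G$ on $[0,T]$, the divergence of $t\mapsto\sqrt{2t/a}$ is
\begin{equation}\label{eq:deltaT}
 \delta_T=\sqrt{2/a}\,\sigma^{-1}c_H\,T^{1/2-H}\zeta .
\end{equation}

Let $X^{(n)}$ be the piecewise linear interpolation of the observations. Our estimator is
\[
 \widehat a=\tfrac12\beta_n(\widehat H)^2,\qquad\beta_n(h)=\frac1{2\sqrt T}\int_0^1\kappa_h(s)\,\mathcal K(X^{(n)}-x_0)(sT)\,ds .
\]
For fixed $h\in(0,\frac12)$, the statistic $\beta_n(h)$ is linear in the observations.

\begin{lemma}\label{lem:beta}
There are $\eta>0$, locally uniform in $\theta$, and random variables $\Xi_n\ge0$ with $\E\Xi_n\le C$, such that for all $|h-H|\le\eta$
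\[
 \Big|T^{1/2-H}\big(\beta_n(h)-\sqrt{2a}\big)-\frac\sigma2\zeta\Big|\le\big(|h-H|+T^{-\eta}\big)\Xi_n .
\]
\end{lemma}

\begin{proof}
Fix $\alpha$ as in Lemma \ref{lem:lin}. By \eqref{eq:p2}, $\E|X^{(n)}(t)-X(t)|\le C(t\wedge\Delta)^H\le Ct^\alpha$. Also $|\bar x(t)-x_0-\sqrt{2at}|\le x_0\wedge\sqrt{2at}\le Ct^\alpha$. The operator $\mathcal K$ preserves bounds of this form and maps $\sqrt t$ to $2\sqrt t$. Therefore, by Lemma \ref{lem:lin},
\[
 \mathcal K(X^{(n)}-x_0)(t)=2\sqrt{2at}+G(t)+\mathcal R(t),\qquad\E|\mathcal R(t)|\le Ct^\alpha .
\]
By \eqref{eq:norm},
\[
 T^{1/2-H}\big(\beta_n(h)-\sqrt{2a}\big)=\frac1{2T^H}\int_0^1\kappa_h(s)(G+\mathcal R)(sT)\,ds .
\]
For small $\eta$ and $|h-H|\le\eta$, the formula for $w_h$ gives
\[
 |\kappa_h(s)|+|\partial_h\kappa_h(s)|\le\bar\kappa(s):=Cs^{-\frac12-2H-3\eta}(1-s)^{-\frac12-H-2\eta}.
\]
Since $\alpha>2H-\frac12$, we can take $\eta<H-\alpha$ so small that $\bar\kappa(s)s^\alpha$ is integrable. The claim then holds with $\Xi_n=T^{-H}\int_0^1\bar\kappa(s)\big(|G(sT)|+T^\eta|\mathcal R(sT)|\big)ds$.
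\end{proof}

\begin{theorem}\label{th:a}
Assume \eqref{eq:S} and $T\to\infty$. Then
\[
 T^{1/2-H}(\widehat a-a)=\sigma\sqrt{a/2}\,\zeta+o_{\Pb}(1)\Rightarrow\mathcal N\Big(0,\frac{a\sigma^2}{2c_H}\Big).
\]
The estimator \eqref{eq:old} satisfies $T^{1/2-H}(\check a(T)-a)\Rightarrow\mathcal N(0,a\sigma^2/2)$.
\end{theorem}

\begin{proof}
The first claim follows from Lemma \ref{lem:beta} with $h=\widehat H$ and the delta method. For the second, $R(T)=L(T)-\int_0^Tdt/X(t)$ lies between $0$ and $\int_{\mathcal B}dL<\infty$. By \eqref{eq:L} and \eqref{eq:p1}, it follows that $T^{-1/2}\int_0^Tdt/X(t)\to\sqrt{2/a}$ in probability. It remains to note that $\check a(T)-a=(x_0+aR(T)+G(T))\big/\int_0^Tdt/X(t)$.
\end{proof}

\begin{remark}
The variance ratio $c_H$ is about $1.56$, $1.20$ and $3.10$ for $H=0.1$, $0.25$ and $0.45$. It tends to infinity as $H\downarrow0$ and as $H\uparrow\frac12$.
\end{remark}

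The rate in Theorem \ref{th:a} is optimal for all $H<1/2$, however finely the path is observed.

\begin{proposition}\label{prop:rate}
Fix $\theta$, and let $\Pb_{a'}$ refer to the parameter $(H,\sigma,a')$. There is $c>0$ such that, for every $T\ge1$ and every estimator $a^*$ based on $\{X(t),\,t\le T\}$,
\[
 \Pb_a\big(|a^*-a|\ge cT^{H-1/2}\big)+\Pb_{a'}\big(|a^*-a'|\ge cT^{H-1/2}\big)\ge c,\qquad a'=a+2cT^{H-1/2}.
\]
\end{proposition}

\begin{proof}
Keep $\bar x$ as defined for $a$, and let $\mathcal A$ be the set of paths that stay above $\bar x/2$ on $[0,T]$. Since $G/\bar x$ is a centered Gaussian element of $C_0[0,\infty)$, we have $p_0:=\Pb(\sup|G|/\bar x<\frac14)>0$. By \eqref{eq:p1}, $\Pb_a(X\in\mathcal A)\ge p_0$.

On $\mathcal A$, the two laws of $X$ agree with the laws of the solutions of the equations with the Lipschitz drifts $a/(x\vee\frac12\bar x(t))$ and $a'/(x\vee\frac12\bar x(t))$. By Girsanov's theorem \cite{NO} and \eqref{eq:CM}, the relative entropy of the latter laws is at most $C(a'-a)^2|1/\bar x|_p^2\le Cc^2$. By Pinsker's inequality, their total variation distance is at most $Cc$. Every path belongs to one of the two events in the statement, so the sum of their probabilities is at least $p_0-Cc$. This exceeds $c$ when $c$ is small.
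\end{proof}

\section{Local asymptotic normality and efficiency}\label{sec:LAN}

Let $P^n_\theta$ be the law of $\mathbf X=(X(t_1),\dots,X(t_n))$. For $u\in\R^3$, let $\theta_n(u)$ be the parameter whose coordinates $(H,\tau,a)$ are
\[
 \big(H+u_1n^{-1/2},\ \tau+u_2n^{-1/2},\ a+u_3T^{H-1/2}\big).
\]
We keep $u$ in a bounded set, on which constants may now depend, and we assume that either $u_3=0$ or \eqref{eq:M} holds. Since $|\log\Delta|=O(\log n)$, we then have $\theta_n(u)\to\theta$. We shall differentiate the law of $\mathbf X$ along the curve $\theta^s=\theta_n(su)$, $0\le s\le1$. We write $\vartheta^s=(H^s,\tau^s)$ and $a^s$ for its coordinates, and $\E_s$ for the expectation under $\theta^s$.

\subsection{Differentiation of the noise}

The score of the noise increments on the grid is $S_s=n^{-1/2}(u_1,u_2)\cdot\nabla\ell_n(\vartheta^s;y)$. The following lemma separates it from the effect of the noise between the grid points.

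\begin{lemma}\label{lem:gauss}
Under each $\theta^s$, there is a continuous process $\xi_s$ on $[0,T]$ with values in the first chaos of $G|_{[0,T]}$ such that, for all $k$ and all $m\ge1$,
\begin{equation}\label{eq:xi}
 \xi_s(t_k)=0,\qquad\Big\|\max_{[t_{k-1},t_k]}|\xi_s|\Big\|_m\le C\Delta^{H^s}n^{-1/2}\log n,
\end{equation}
and such that the following holds. If $(s,w)\mapsto\Phi_s(w)$ is a $C^2$ function on $[0,1]\times C[0,T]$, bounded together with its first two derivatives, then
\begin{equation}\label{eq:interp}
 \E_1\Phi_1(G)-\E_0\Phi_0(G)=\int_0^1\E_s\big[\partial_s\Phi_s+\Phi_sS_s+D\Phi_s(\xi_s)\big]ds .
\end{equation}
\end{lemma}

\begin{proof}
We fix $s$, drop it from the notation, and write $\langle F,F'\rangle=\E[FF']$. To a finite sum $F=\sum_jc_jG(\Delta r_j)$, associate $\hat F(\lambda)=\sum_jc_j(e^{i\lambda r_j}-1)$. Then
\[
 \langle F,F'\rangle=\int_\R\hat F\,\overline{\hat F'}\,\phi\,d\lambda,\qquad\phi(\lambda)=\frac{e^{2\tau}}{2\pi}\Gamma(2H+1)\sin(\pi H)|\lambda|^{-1-2H},
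\]
and $|\partial_s\log\phi|\le Cn^{-1/2}(1+|\log|\lambda||)$. By the Riesz theorem, there is an element $AF$ of the first chaos with $\langle AF,F'\rangle=\partial_s\langle F,F'\rangle$ for all such $F'$, where the coefficients of $F$ and $F'$ are held fixed. The operator $A$ is symmetric, and
\[
 \|AF\|_2^2\le\frac Cn\int_\R|\hat F|^2(1+|\log|\lambda||)^2\phi\,d\lambda .
\]
Let $\Pi$ be the orthogonal projection onto the span of $G(t_1),\dots,G(t_n)$. Periodizing the last integral and using \eqref{eq:t1}, we get $\|A\Pi F\|_2\le Cn^{-1/2}\log n\,\|F\|_2$. For $F=G(r)-G(r')$ with $x=|r-r'|/\Delta\le1$, scaling gives $\|AF\|_2\le Cn^{-1/2}\Delta^Hx^H(1+|\log x|)$. Define
\[
 \xi(r)=\tfrac12(1+\Pi)A(1-\Pi)G(r).
\]
This Gaussian process vanishes on the grid, and $\|\xi(r)-\xi(r')\|_2\le C\Delta^Hn^{-1/2}(\log n)\,x^{H/2}$. Kolmogorov's criterion gives a continuous version that satisfies \eqref{eq:xi}.

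Suppose first that $\Phi$ depends on finitely many values $G_i=G(r_i)$. By the Gaussian interpolation formula,
\[
 \frac d{ds}\E\Phi=\E\,\partial_s\Phi+\frac12\sum_{i,j}\langle AG_i,G_j\rangle\,\E\,\partial_{ij}\Phi .
\]
If $(e_k)$ is an orthonormal basis of the range of $\Pi$, then $S=\frac12\sum_{k,l}\langle Ae_k,e_l\rangle(e_ke_l-\one_{\{k=l\}})$. Gaussian integration by parts gives
\begin{align*}
 \E[\Phi S]&=\frac12\sum_{i,j}\langle A\Pi G_i,\Pi G_j\rangle\,\E\,\partial_{ij}\Phi,\\
 \E[D\Phi(\xi)]&=\frac12\sum_{i,j}\langle A(1-\Pi)G_i,(1+\Pi)G_j\rangle\,\E\,\partial_{ij}\Phi .
\end{align*}
Add these two identities. The terms $\langle AG_i,\Pi G_j\rangle-\langle A\Pi G_i,G_j\rangle$ are antisymmetric in $(i,j)$ and cancel, which proves \eqref{eq:interp} in this case. For general $\Phi$, compose it with linear interpolation on finer and finer partitions. Since $G$ and $\xi$ are continuous, dominated convergence applies.
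\end{proof}

\subsection{The contribution of the drift}

The sample is not known to be a smooth functional of the noise, so we regularize it. Fix smooth non-increasing functions $g$ and $\chi$ on $\R$ such that
\begin{itemize}
\item $g$ is constant on $(-\infty,0]$, and $g(x)\le1/x$ for $x>0$, with equality for $x\ge1$;
\item $\chi(x)=-x$ for $x\le-1$, and $\chi(x)=0$ for $x\ge0$.
\end{itemize}
For $0<\varepsilon\le1$, put $g_\varepsilon(x)=\varepsilon^{-1}g(x/\varepsilon)$ and $b_\varepsilon(x)=ag_\varepsilon(x)+\varepsilon^{-1}\chi(x/\varepsilon)$. Let $Y=Y_\varepsilon$ solve
\[
 Y(t)=x_0+\int_0^tb_\varepsilon(Y(r))dr+G(t).
\]
For an interval $Q$, put $\omega(Q)=1\wedge\int_Q|b_\varepsilon'(Y(r))|dr$. The next result is proved in Appendix \ref{app}.

\begin{proposition}\label{prop:reg}
Fix $T>0$ and $\frac12<\nu<1-H$. As $\varepsilon\downarrow0$, $Y_\varepsilon\to X$ uniformly on $[0,T]$ a.s. Moreover, locally uniformly in $\theta$,
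\begin{itemize}
\item[1)] $\sup_{t\le T}\E|g_\varepsilon(Y_\varepsilon(t))-1/X(t)|\to0$;
\item[2)] $\E\,\omega([t,t+d])\le C(d/(1+t))^\nu$ whenever $[t,t+d]\subset[0,T]$ and $\varepsilon\le\varepsilon_0(T)$, with $C$ independent of $T$.
\end{itemize}
\end{proposition}

Let $\varphi\in C_c^\infty(\R^n)$ with $|\varphi|\le1$, and let $\Phi=\varphi(Y(t_1),\dots,Y(t_n))$. The function $g_\varepsilon$ and the derivatives of $g_\varepsilon$ and $b_\varepsilon$ are bounded. Hence $\Phi$ is a smooth function of $(a,G)$, with derivatives bounded locally uniformly in $a$. Put
\[
 J(r,t)=\exp\int_r^tb_\varepsilon'(Y(r'))dr',\qquad\mu(r)=\sum_{j:\,t_j>r}\partial_j\varphi\;J(r,t_j).
\]
Since $b_\varepsilon$ is non-increasing, $0<J(r,t)\le1$ for $r\le t$. Solving the linearized equation gives
\begin{equation}\label{eq:D}
\begin{gathered}
 D\Phi(v)=\sum_j\partial_j\varphi\;v(t_j)+\int_0^T\mu(r)b_\varepsilon'(Y(r))v(r)dr,\\
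 \partial_a\Phi=\int_0^T\mu(r)g_\varepsilon(Y(r))dr .
\end{gathered}
\end{equation}
If $v(t)=\int_0^t\dot v(r)dr$, the first formula becomes $D\Phi(v)=\int_0^T\mu\dot v\,dr$. For $t_{k-1}<r<t<t_k$, we have $J(r,t)\mu(t)=\mu(r)$. Therefore
\begin{equation}\label{eq:steer}
 \mu(r)=D\Phi(v_r),\qquad\text{where}\quad\dot v_r(t)=\frac{J(r,t)}{t_k-r}\one_{(r,t_k)}(t).
\end{equation}
The shift $v_r$ is adapted, and it stays so after multiplication by an $\mathcal F_r$-measurable variable. This lets us remove the derivatives of $\varphi$ without differentiating the drift a second time.

\begin{lemma}\label{lem:rem}
There is $\eta>0$ such that, for large $n$ and $\varepsilon\le\varepsilon_0(T)$,
\[
 |\E_s[D\Phi(\xi_s)]|\le Cn^{-\eta}\log n,
\]
uniformly in $s$ and $\varphi$. Here $Y$ is defined with the parameter $\theta^s$.
\end{lemma}

\begin{proof}
We drop the index $s$. Since $\xi$ vanishes on the grid, \eqref{eq:D} and \eqref{eq:steer} give
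\[
 D\Phi(\xi)=\int_0^T\xi(r)D\Phi(\tilde v_r)dr,\qquad\tilde v_r=b_\varepsilon'(Y(r))v_r .
\]

\textbf{Step 1: integration by parts.} Fix $r\in(t_{k-1},t_k)$, and consider the continuous martingales $M_1(t)=\E[\xi(r)\mid\mathcal F_t]$ and $M_2(t)=\E[\delta(\tilde v_r)\mid\mathcal F_t]$. As $\xi(r)$ is a Wiener integral, $\langle M_1\rangle(T)=\|\xi(r)\|_2^2$, and the derivative of $\xi(r)$ in the direction $\tilde v_r$ is $\langle M_1,M_2\rangle(T)$. Apply \eqref{eq:ibp} to $\xi(r)\Phi$, and then It\^o's product rule:
\[
 \E[\xi(r)D\Phi(\tilde v_r)]=\E\Big[\Phi\Big(\int_0^TM_1\,dM_2+\int_0^TM_2\,dM_1\Big)\Big].
\]
By Davis' inequality, the absolute value is at most
\[
 C\,\E\big[\max|M_1|\,\|\tilde v_r\|_{\mathcal H}\big]+C\|\xi(r)\|_2\,\E\max|M_2|\le C\,\E\big[\Upsilon_k\|\tilde v_r\|_{\mathcal H}\big],
\]
where $\Upsilon_k=\sup_{t\le T}\E[\max_{[t_{k-1},t_k]}|\xi|\mid\mathcal F_t]$. Here we used Davis' inequality once more for $M_2$, and $\|\xi(r)\|_2\le C\,\E|\xi(r)|\le C\Upsilon_k$. Now integrate in $r$. By \eqref{eq:CM}, \eqref{eq:xi} and the inequalities of H\"older and Doob, for any $q>1$,
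\begin{equation}\label{eq:step1}
 |\E[D\Phi(\xi)]|\le C\Delta^H\frac{\log n}{\sqrt n}\sum_{k=1}^n\|\Theta_k\|_q,\qquad\Theta_k=\int_{t_{k-1}}^{t_k}|b_\varepsilon'(Y(r))|\,|\dot v_r|_p\,dr .
\end{equation}

\textbf{Step 2: the cost of the shifts.} Let $d_l=2^{-l}\Delta$ for $l\ge1$. The intervals $(r+d_l,r+2d_l]$ with $d_l<t_k-r$ cover $(r,t_k)$, and $J(r,\cdot)$ is non-increasing. Thus
\[
 |\dot v_r|_p\le\frac1{t_k-r}\sum_{l:\,d_l<t_k-r}d_l^{1-H}J(r,r+d_l).
\]
If $d_l<t_k-r$, then $r$ lies in one of the intervals $Q_{l,j}=[t_k-(j+1)d_l,\,t_k-jd_l]$, $1\le j<2^l$. On $Q_{l,j}$, we have $t_k-r\ge jd_l$ and $J(r,r+d_l)\le J(r,t_k-jd_l)$. Moreover,
\[
 \int_{Q_{l,j}}|b_\varepsilon'(Y(r))|J(r,t_k-jd_l)dr=1-\exp\Big(-\int_{Q_{l,j}}|b_\varepsilon'(Y(r))|dr\Big)\le\omega(Q_{l,j}).
\]
It follows that
\[
 \Theta_k\le\sum_{l\ge1}d_l^{-H}\sum_{1\le j<2^l}\frac{\omega(Q_{l,j})}j .
\]
Choose $\nu<1-H$ and $q>1$ with $\eta:=\nu/q-\frac12>0$. By \eqref{eq:S}, $\Delta/(1+t_{k-1})\le C/k$. Since $\omega\le1$, Proposition \ref{prop:reg} gives $\|\omega(Q_{l,j})\|_q\le C(2^{-l}/k)^{1/2+\eta}$. Hence
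\[
 \|\Theta_k\|_q\le C\Delta^{-H}k^{-1/2-\eta}\sum_{l\ge1}l\,2^{-l(1/2+\eta-H)}\le C\Delta^{-H}k^{-1/2-\eta}.
\]
Inserting this into \eqref{eq:step1} completes the proof.
\end{proof}

\begin{lemma}\label{lem:da}
Let $0\le\rho<H$ and $\rho>\frac H{1-H}-(1-H)$. With $\delta_T$ given by \eqref{eq:deltaT},
\[
 |\E[\partial_a\Phi]-\E[\Phi\delta_T]|\le C\big(\log(2+T)+\Delta^{-\rho}\big)+o(1),\qquad\varepsilon\downarrow0,
\]
where, for fixed $n$, the term $o(1)$ is uniform in $\varphi$ and locally uniform in $\theta$.
\end{lemma}

\begin{proof}
Let $\gamma=1/(\rho+1-H)$. Then $1<\gamma\le p$ and $\gamma<(1-H)/H$. Put $x_*=c\Delta^{1/\gamma}$, with $c>0$ so small that $x_*<x_0/2$ for all $n$. Write $g_\varepsilon(Y(r))=(2ar)^{-1/2}+F_1(r)+F_2(r)$, where
\[
 F_1(r)=\frac{\one_{\{X(r)>x_*\}}}{X(r)}-\frac1{\sqrt{2ar}},\qquad F_2(r)=g_\varepsilon(Y(r))-\frac{\one_{\{X(r)>x_*\}}}{X(r)} .
\]
By \eqref{eq:D} and \eqref{eq:ibp}, the term $(2ar)^{-1/2}$ contributes exactly $\E[\Phi\delta_T]$ to $\E[\partial_a\Phi]$, and $F_1$ contributes at most $C\,\E|F_1|_p$. By \eqref{eq:p1},
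\[
 |F_1|\le\Big(\frac1{\sqrt{2ar}}-\frac1{\bar x}\Big)+\frac{4G^*}{\bar x^2}+\frac{\one_{\{x_*<X<\bar x/2\}}}X .
\]
The first term is in $L^p(0,\infty)$, because $1<p<2$. The $p$th moments of the other two are at most $C(1+r)^{-1}$ and, by Lemma \ref{lem:neg}, $Cx_*^{\gamma-p}(1+r)^{-2}$. Since $1/p-1/\gamma=-\rho$, we obtain $\E|F_1|_p\le C(\log(2+T)+\Delta^{-\rho})$.

For $F_2$, use \eqref{eq:steer} and \eqref{eq:ibp}. If $t_{k-1}<r<t_k$, then
\[
 |\E[\mu(r)F_2(r)]|=|\E[\Phi\,\delta(F_2(r)v_r)]|\le C(t_k-r)^{-H}\E|F_2(r)| .
\]
By Proposition \ref{prop:reg} and Lemma \ref{lem:neg}, $\E|F_2(r)|\le Cx_*^{\gamma-1}(1+r)^{-2}+o(1)$, uniformly in $r\le T$. Up to $o(1)$, the contribution of $F_2$ is therefore at most
\[
 Cx_*^{\gamma-1}\sum_k\Delta^{1-H}(1+t_{k-1})^{-2}\le C\Delta^{1-1/\gamma-H}=C\Delta^{-\rho}.\qedhere
\]
\end{proof}

\subsection{The main result}

Define
\[
 I_a=\frac{2c_H}{a\sigma^2},\quad\mathcal I=\begin{pmatrix}I(H)&0\\0&I_a\end{pmatrix},\quad Z_n=\begin{pmatrix}n^{-1/2}\nabla\ell_n(\vartheta;\widehat y)\\ I_a\sqrt{2a}\,T^{1/2-H}(\beta_n(H)-\sqrt{2a})\end{pmatrix}.
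\]
Each coordinate of $Z_n$ is a polynomial in $\mathbf X$. A likelihood ratio below means the density of the absolutely continuous part.

\begin{theorem}\label{th:main}
Let $H\in(0,\frac12)$ and $\sigma,a>0$, and assume \eqref{eq:S}.
\begin{itemize}
\item[1)] Suppose that \eqref{eq:M} holds. Then, under $P^n_\theta$, we have $Z_n\Rightarrow\mathcal N(0,\mathcal I)$ and, for every bounded sequence $u=u^{(n)}\in\R^3$,
\begin{equation}\label{eq:LAN}
 \log\frac{dP^n_{\theta_n(u)}}{dP^n_\theta}=u^\top Z_n-\frac12u^\top\mathcal Iu+o_{\Pb}(1).
\end{equation}
Moreover,
\begin{equation}\label{eq:eff}
 \big(\sqrt n(\widehat H-H),\ \sqrt n(\widehat\tau-\tau),\ T^{1/2-H}(\widehat a-a)\big)^\top=\mathcal I^{-1}Z_n+o_{\Pb}(1).
\end{equation}
\item[2)] Without \eqref{eq:M}, and in particular for a fixed horizon, \eqref{eq:LAN} holds with $u_3=0$, and the other assertions hold for the first two coordinates.
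\end{itemize}
\end{theorem}

\begin{proof}
We prove 1). For 2), omit the third coordinate throughout. Since $\Delta$ is bounded and $\frac H{1-H}-(1-H)<H$, we may assume that $\rho<H$ in \eqref{eq:M}. Put
\[
 Z=u^\top Z_n,\qquad V=u^\top\mathcal Iu,\qquad\mathcal S_s=S_s+u_3T^{H-1/2}\delta_T^s,
\]
where $\delta_T^s$ is the variable \eqref{eq:deltaT} for the parameter $\theta^s$. Define $\zeta^s$ likewise.

\textbf{Step 1: $\mathcal S_s$ is close to a function of the sample.} In this step, $o(1)$ refers to the $L^1$-norm under $\theta^s$ and is uniform in $s$. Proposition \ref{prop:score}, applied along arbitrary sequences $s=s_n$, gives
\[
 n^{-1/2}\nabla\ell_n(\vartheta^s;y)=n^{-1/2}\nabla\ell_n(\vartheta;\widehat y)-sI(H)(u_1,u_2)^\top+o(1).
\]
By \eqref{eq:S}, $T^{H^s-H}\to1$. Lemma \ref{lem:beta}, applied at $\theta^s$ with $h=H$, therefore gives
\[
 T^{1/2-H}\big(\beta_n(H)-\sqrt{2a}\big)=\frac{su_3}{\sqrt{2a}}+\frac\sigma2\zeta^s+o(1).
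\]
By \eqref{eq:deltaT}, the third coordinate of $Z_n$ is thus $sI_au_3+T^{H-1/2}\delta^s_T+o(1)$. Altogether,
\begin{equation}\label{eq:close}
 \sup_{0\le s\le1}\E_s|\mathcal S_s-Z+sV|\to0 .
\end{equation}

\textbf{Step 2: the limit of $Z_n$.} At $s=0$, Step 1 shows that
\[
 Z_n=\big(n^{-1/2}\nabla\ell_n(\vartheta;y),\ \sqrt{I_ac_H}\,\zeta\big)+o_{\Pb}(1).
\]
With Theorems \ref{th:Hs} and \ref{th:a}, this gives \eqref{eq:eff}. In the notation of \eqref{eq:form}, the first two coordinates on the right have the form $n^{-1/2}(c+z^\top Nz)$ with $\|N\|\le C\log n$. Write $z=z'+\zeta\mathbf e$, where $z'$ is independent of $\zeta$ and $\mathbf e$ is deterministic with $|\mathbf e|_2\le\sqrt{c_H}$. Replacing $z$ by $z'$ changes these coordinates by $O_{\Pb}(n^{-1/2}\log n)$. They are thus asymptotically independent of $\zeta$, and \eqref{eq:clt} yields $Z_n\Rightarrow\mathcal N(0,\mathcal I)$.

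\textbf{Step 3: the likelihood ratio.} Regard $Z$ as a function on $\R^n$, and fix $K>0$. Let $\varphi$ be a smooth function with $|\varphi|\le1$ and with compact support in the open set $\{|Z|<K\}$. Put
\[
 \varphi_s=\varphi\exp\big((1-s)Z-\tfrac12(1-s^2)V\big).
\]
Then $|\varphi_s|\le e^K$ and $\partial_s\varphi_s=(sV-Z)\varphi_s$. Apply \eqref{eq:interp} to $\Phi_s=\varphi_s(Y(t_1),\dots,Y(t_n))$, where $Y$ is defined with $a^s$. The derivative $\partial_s\Phi_s$ is the sum of $\partial_s\varphi_s$, evaluated at the sample of $Y$, and of $u_3T^{H-1/2}\partial_a\Phi_s$. Use Lemmas \ref{lem:rem} and \ref{lem:da} for $e^{-K}\varphi_s$, and let $\varepsilon\downarrow0$ with $n$ fixed. Since $Y_\varepsilon\to X$, dominated convergence gives
\begin{multline*}
 \big|\E_1\varphi(\mathbf X)-\E_0[\varphi(\mathbf X)e^{Z-V/2}]\big|\le e^K\sup_s\E_s|\mathcal S_s-Z+sV|\\
 +Ce^K\Big(n^{-\eta}\log n+|u_3|T^{H-1/2}\big(\log(2+T)+\Delta^{-\rho}\big)\Big).
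\end{multline*}
The right-hand side does not depend on $\varphi$, and it tends to zero by \eqref{eq:close} and \eqref{eq:M}. Hence the total variation of the signed measure $P^n_{\theta_n(u)}-e^{Z-V/2}P^n_\theta$ on $\{|Z|<K\}$ tends to zero. In particular,
\[
 \E_0\Big[\Big|\frac{dP^n_{\theta_n(u)}}{dP^n_\theta}-e^{Z-V/2}\Big|\one_{\{|Z|<K\}}\Big]\to0 .
\]
Since $K$ is arbitrary, $V$ is bounded and $Z$ is tight by Step 2, this proves \eqref{eq:LAN}.
\end{proof}

For an estimator $\theta^*$ with coordinates $(H^*,\tau^*,a^*)$, the normalized error at $\theta_n(u)$ is
\[
 \mathcal E_n(\theta^*,u)=\big(\sqrt n(H^*-H),\ \sqrt n(\tau^*-\tau),\ T^{1/2-H}(a^*-a)\big)-u .
\]

\begin{corollary}
Assume \eqref{eq:S} and \eqref{eq:M}. Let $\mathsf l:\R^3\to[0,\infty)$ be bounded, continuous, symmetric and quasi-convex. Then every sequence of estimators $\theta^*$ satisfies
\[
 \lim_{K\to\infty}\liminf_{n\to\infty}\sup_{|u|\le K}\E_{\theta_n(u)}\mathsf l\big(\mathcal E_n(\theta^*,u)\big)\ge\int\mathsf l\,d\mathcal N(0,\mathcal I^{-1}),
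\]
and $(\widehat H,\widehat\tau,\widehat a)$ attains equality. Under \eqref{eq:S} alone, the same holds for the first two coordinates, with $u_3=0$ and $I(H)$ in place of $\mathcal I$.
\end{corollary}

\begin{proof}
Given \eqref{eq:LAN}, the inequality is the H\'ajek--Le Cam minimax theorem \cite[Theorem 3.11.5]{vdVW}. By \eqref{eq:LAN}, \eqref{eq:eff} and Le Cam's third lemma, the normalized error of our estimator converges in law to $\mathcal N(0,\mathcal I^{-1})$ under $\theta_n(u^{(n)})$, for every convergent sequence $u^{(n)}$. Its risk therefore converges uniformly on $\{|u|\le K\}$.
\end{proof}

\begin{remark}
Condition \eqref{eq:M} comes from Lemma \ref{lem:da}, and we do not claim that it is sharp. If $T\to\infty$ but \eqref{eq:M} fails, which can happen only for $H\ge(3-\sqrt5)/2$, then $\widehat a$ still has the limit law of Theorem \ref{th:a}, and its rate is optimal by Proposition \ref{prop:rate}. In that case we do not prove that its asymptotic variance is optimal.
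\end{remark}

\appendix

\section{Smooth approximation of rough Bessel processes}\label{app}

We first compare $Y=Y_\varepsilon$ with $X$ path by path.

\begin{lemma}\label{lem:app}
Let $0<\lambda<H$, and let $\Lambda$ be the $\lambda$-H\"older constant of $G$ on $[0,T]$. Then, on $[0,T]$,
\[
 0\le X-Y\le\Lambda_\varepsilon:=(3+2\Lambda)\varepsilon^{2\lambda}.
\]
\end{lemma}

\begin{proof}
Where $Y>X$, we have $Y>0$ and $b_\varepsilon(Y)\le a/Y\le a/X$. By \eqref{eq:L}, $Y-X$ is non-increasing there. Hence $Y\le X$.

Suppose that $Y(t)=-2x$ with $x\ge\varepsilon$, and let $s$ be the last time before $t$ at which $Y=-x$. On $[s,t]$, we have $b_\varepsilon(Y)\ge x/\varepsilon^2$. With $z=(t-s)/\varepsilon^2$, this gives $-x\ge xz-\Lambda\varepsilon^{2\lambda}z^\lambda$, so that $x\le\Lambda\varepsilon^{2\lambda}$. Thus $Y\ge-2\varepsilon-2\Lambda\varepsilon^{2\lambda}$ on $[0,T]$, and $X-Y\le\Lambda_\varepsilon$ wherever $X\le\varepsilon$.

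Where $X>\varepsilon$, we have $a/X=b_\varepsilon(X)\le b_\varepsilon(Y)$, so $X-Y$ is non-increasing. This proves the upper bound everywhere.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:reg}]
Uniform convergence follows from Lemma \ref{lem:app}. Choose $\lambda<H$ and $1<\gamma<(1-H)/H$ with $\lambda\gamma>\nu$, and let $\Omega_t=\{X(t)\le4\Lambda_\varepsilon\}$. By Lemma \ref{lem:neg} and H\"older's inequality,
\begin{equation}\label{eq:Om}
 \Pb(\Omega_t)\le\E(4\Lambda_\varepsilon/X(t))^\gamma\le C_T\,\varepsilon^{2\lambda\gamma},\qquad t\le T,
\end{equation}
where $C_T$ may depend on $T$.

1) Off $\Omega_t$, we have $Y(t)\ge\frac34X(t)>\varepsilon$, so $g_\varepsilon(Y(t))=1/Y(t)$. On $\Omega_t$, we use $g_\varepsilon\le C/\varepsilon$. With $\eta=1\wedge(\gamma-1)$, we obtain in both cases
\[
 \Big|g_\varepsilon(Y(t))-\frac1{X(t)}\Big|\le\frac{C\Lambda_\varepsilon^\eta}{X(t)^{1+\eta}}+\frac C\varepsilon\one_{\Omega_t}.
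\]
The mean of the right-hand side tends to zero uniformly in $t\le T$, by Lemma \ref{lem:neg}, \eqref{eq:Om} and $2\lambda\gamma>1$.

2) Let $Q=[t,t+d]$. Note that $b_\varepsilon\ge0$ and $|b_\varepsilon'(x)|\le C(x\vee\varepsilon)^{-2}$. If $\Omega_t$ does not occur and $\osc_QG\le X(t)/4$, then $Y\ge X(t)/2$ on $Q$. Using $1\wedge x\le x^\nu$, we get
\[
 \omega(Q)\le C\Big(\frac d{X(t)^2}\Big)^\nu+\Big(\frac{4\osc_QG}{X(t)}\Big)^{\nu/H}+C\Big(\frac d{\varepsilon^2}\Big)^\nu\one_{\Omega_t}.
\]
Since $2\nu<\nu/H<(1-H)/H$, Lemma \ref{lem:neg} and H\"older's inequality bound the means of the first two terms by $Cd^\nu(1+t)^{-\nu}$. By \eqref{eq:Om}, the mean of the third is at most $C_Td^\nu\varepsilon^{2(\lambda\gamma-\nu)}$, which is less than $d^\nu(1+T)^{-\nu}$ for $\varepsilon\le\varepsilon_0(T)$.
\end{proof}

\end{document}
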